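# OPTIMAL DIMENSION DEPENDENCE FOR GENERALIZED LINEAR BANDITS WITH SMOOTH LINKS

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for $K$-armed generalized linear bandits combine a leading $\sqrt{dT}$ term with an additive power of the dimension $d$. For the logistic link, this power was recently lowered from $5/2$ to $3/2$ and then to $4/3$. We determine the optimal power at every degree of smoothness. For known increasing links of Hölder smoothness $s\ge2$, bounded linear predictors, and $K\ge d^{1+1/s}$, the minimax regret is
$$\min\{T,\ \sqrt{dT}+d^{1+1/s}\}$$
up to logarithmic and $d^{o(1)}$ factors. A polynomial-time algorithm attains this rate for arbitrary oblivious contexts, and the lower bound holds for i.i.d. contexts. Thus $3/2$ and $4/3$ are the exact exponents for two and three bounded derivatives. For every $K$, regret stays essentially linear until time $d\min\{d^{1/s},K^{1/(s+1)}\}$, and no longer. For two derivatives, we also determine the dependence on $K$ and on the parameter norm.

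## 1 Introduction

In a generalized linear bandit, the mean reward of an arm is a known increasing function, the link, of the inner product between its features and an unknown parameter (Filippi et al., 2010). With a linear link and finitely many arms per round, the regret is $\widetilde{\mathcal O}(\sqrt{dT})$ (Auer, 2002; Chu et al., 2011). It becomes sublinear after about $d$ rounds.

Known bounds for nonlinear links need much longer. Li et al. (2017) obtained the same leading term for twice differentiable links, with a large additive polynomial in $d$ and a covariance assumption. For the logistic link, Bae & Lee (2026) obtained an additive $d^{5/2}$ without that assumption. Anonymous (2027) reduced it to $d^{3/2}$ using two derivatives of the link, and to $d^{4/3}$ using three.

Mason et al. (2022) asked whether such terms reflect a real difference from linear bandits. To our knowledge, no lower bound has shown that a superlinear additive term is ever necessary. We show that it is, and find its exponent. Our contributions are as follows, with curvature factors suppressed.

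- **Upper bound.** For smoothness $s\ge2$, SupTaylor (Algorithm 1) has regret $\widetilde{\mathcal O}(\sqrt{dT}+d^{1+1/s})$. It needs no covariance assumption and depends only logarithmically on the parameter norm. For the logistic link, the additive term becomes $d^{1+\eta}$ for every $\eta>0$.
- **Lower bound.** Every algorithm pays $d^{1+1/s-o(1)}$ for some link of smoothness $s$ (Theorem 2). The exponents $3/2$ and $4/3$ therefore cannot be improved by any result that uses only two or three derivatives, respectively, and is logarithmic in the norm.
- **Number of arms and parameter norm.** We find the length of the linear-regret phase for all $K$ and $s>1$, and the minimax regret for all $K$ when $1<s\le2$ (Corollary 1). For $s=2$, many arms, and norm bound $B\ge1$, the minimax regret is $\min\{T,B\sqrt{dT},\sqrt{dT}+d^{3/2}\}$ (Theorem 3).

## 2 Related Work

**Generalized linear bandits.** Finite-arm analyses (Li et al., 2017; Jun et al., 2021; Bae & Lee, 2026) use the levels of Auer (2002), as we do. The closest work is Anonymous (2027). We take two ideas from it: multiplying independent prediction errors, and assigning observations by a leverage test and a matrix comparison test. Mason et al. (2022) sketched a bias obstruction for the maximum likelihood estimate, whereas our lower bound covers all algorithms. Jin (2026) showed that adaptively chosen action sets can force regret $K^{1/4}\sqrt{dT}$ in linear bandits. The same power of $K$ appears here for $s\le2$, although our contexts do not react to the learner.

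**Bias reduction.** Estimating Taylor terms by products of independent estimates is a standard method for smooth functionals (Nemirovski, 2000; Robins et al., 2008; Koltchinskii & Li, 2023). Lower bounds for functionals often use priors with matching moments (Lepski et al., 1999). Such bounds do not give regret bounds directly, because a learner can sample the arm whose value it cannot infer.

**Other tools.** Our update is a variant of the Newton-type GLMtron update (Foster & Rakhlin, 2020). Indexing experts by lists of mistakes follows Ben-David et al. (2009). The lower bound uses the rank-metric codes of Delsarte (1978) and Gabidulin (1985), and random linear combinations of polynomials as in Razborov (1987).

## 3 Problem Setting

In round $t\in[T]$, the learner sees $\mathcal X_t=\{x_{t,a}:a\in[K]\}\subset\mathbb R^d$ and plays some $x_t\in\mathcal X_t$. It receives a Bernoulli reward $r_t$ with mean $\mu(\langle x_t,\theta_\star\rangle)$. The regret is
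$$R_T=\sum_{t=1}^T\Big[\max_a\mu(\langle x_{t,a},\theta_\star\rangle)-\mu(\langle x_t,\theta_\star\rangle)\Big].$$
Throughout, $T\ge d\ge3$ and $K\ge2$. Fix $s>1$ and $\kappa\ge8$, and put $m=\lceil s\rceil-1$.

**Assumption 1.** All features satisfy $\|x_{t,a}\|_2\le1$ and $|\langle x_{t,a},\theta_\star\rangle|\le1$. A bound $B\ge\max\{1,\|\theta_\star\|_2\}$ is known.

**Assumption 2.** The rewards are $r_t=\mathbb 1\{U_t\le\mu(\langle x_t,\theta_\star\rangle)\}$, where the $U_t$ are i.i.d. uniform on $[0,1]$ and independent of the context sequence.

**Assumption 3.** The known link $\mu:\mathbb R\to\mathbb R$ maps $[-1,1]$ into $[0,1]$, and
$$\dot\mu\ge1/\kappa,\qquad|\mu^{(j)}|\le\kappa\quad(1\le j\le m),\qquad|\mu^{(m)}(u)-\mu^{(m)}(v)|\le\kappa|u-v|^{s-m}.$$

The logistic model with norm bound $B_0$ satisfies these assumptions for every $s$, with $B=1$ and $\kappa=\kappa(s,B_0)$. To see this, divide the parameter by $B_0$ and extend the rescaled link suitably outside $[-1,1]$.

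The minimax regret is
$$\mathfrak R_s=\sup_\mu\ \inf_{\text{algorithms}}\ \sup_{\theta_\star,\ \text{contexts}}\mathbb E R_T.$$

**Notation.** Let $L=\log(TKB)$, $\|x\|_V^2=x^\top Vx$, and $[z]_c=\max\{-c,\min\{c,z\}\}$. Constants $C$ depend only on $s$ and $\kappa$, and $\widetilde{\mathcal O}$ hides factors $CL^C$. Let
$$W=\exp\big(C_0\sqrt{\log d\,\log\log d}\big)=d^{o(1)}$$
for a sufficiently large constant $C_0$. We write $f\approx g$ when $gW^{-C}\le f\le\widetilde{\mathcal O}(g)$.

## 4 SupTaylor: Higher-Order Estimation

### 4.1 Preliminaries

Let $u=\langle x,\theta_\star\rangle$ and let $z_0$ be a prediction of $u$. Define
$$q(y)=\mu(z_0+y)-\mu(z_0)-\dot\mu(z_0)y,\qquad F(y_1,\dots,y_m)=\sum_{j=2}^m\frac{\mu^{(j)}(z_0)}{j!}\,y_1\cdots y_j.\tag{1}$$
The error of the tangent line at $z_0$ is $q(u-z_0)$. With $\nu=\min\{1,s-1\}$, Taylor's theorem gives
$$|q(y)-F(y,\dots,y)|\le\kappa|y|^s,\qquad|q(y)|\le\kappa|y|^{1+\nu}.\tag{2}$$

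If $z_1,\dots,z_m$ are independent unbiased predictions, then $F(z_1-z_0,\dots,z_m-z_0)$ estimates the tangent error with bias at most $\kappa|u-z_0|^s$. About $d/\tau$ observations give predictions of accuracy $\sqrt\tau$. The remainders then bias a new prediction by about $\sqrt{d\tau^s}$, which falls below one after $d^{1+1/s}$ observations.

The difficulty is that unbiased predictions are unavailable. At this sample size, the usual confidence bounds even allow constant errors at some contexts. We therefore build an estimator that shrinks the bias of its inputs, whether that bias is small or large.

### 4.2 Reducing the Approximation Error

The *tree predictor* has a threshold $\tau$ and a radius $\Lambda=\tau^{1/4}$. It uses a complete $(m+1)$-ary tree of height $2m$, with children numbered $0,\dots,m$. Each node stores $(V,X,\hat\theta)$, initially $(I/B^2,0,0)$.

**Assigning observations.** In round $t$, the predictor is shown a set $\mathcal A_t\subseteq\mathcal X_t$. If some $x\in\mathcal A_t$ has $\|x\|^2_{V^{-1}}>\tau$ at the root, it requests the reward $r$ of the first such $x$. Starting at the root, the observation moves to the first child $c$ that violates one of
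$$\|x\|^2_{V_c^{-1}}\le\tau,\qquad\|x\|^2_{(6V_c-X)^{-1}}\le1/2,\tag{3}$$
where $X$ belongs to the current node. It is stored at the first node with no violating child.

**Updating that node.** Put $\omega=\min\{1,\sqrt\tau/\|x\|_{V^{-1}}\}$. At a leaf, set $\hat\mu=\mu$ and $g=1$. Otherwise, let $z_k$ be the prediction of child $k$ at $x$, and set
$$g=\dot\mu(z_0),\qquad\hat q=F([z_1-z_0]_\Lambda,\dots,[z_m-z_0]_\Lambda),\qquad\hat\mu(v)=\mu(v)-q([v-z_0]_{\Lambda/\omega})+\hat q.$$
Then update, in this order,
$$V\leftarrow V+\omega^2xx^\top,\qquad X\leftarrow X+xx^\top,\qquad\hat\theta\leftarrow\hat\theta+\frac{\kappa^2\omega^2}{g}\big(r-\hat\mu(\langle x,\hat\theta\rangle)\big)V^{-1}x.\tag{4}$$
At an internal node, $\hat\mu$ is affine with slope $g$ within distance $\Lambda/\omega$ of $z_0$, so small fluctuations create no new bias. All its slopes lie in $[1/\kappa,\kappa]$, so large errors are still corrected.

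Suppose a node stores $x_1,x_2,\dots$ in rounds $t_1<t_2<\cdots$. Let $V_t,\hat\theta_t$ be its state at the start of round $t$. For $\rho=(\rho_0,\rho_1,\dots,\rho_T)\in\mathbb R^d\times\mathbb R^T$, define
$$P_t\rho=V_t^{-1}\Big(\rho_0/B+\sum_{i:\,t_i<t}\omega_i\rho_ix_i\Big).$$
Then $\|P_t^\top x\|_2=\|x\|_{V_t^{-1}}$.

**Lemma 1.** *There is $A=\widetilde{\mathcal O}(1)$, with $A\ge2\kappa$, such that the following holds for all $\tau\le A^{-5}$ and every deterministic sequence $(\mathcal A_t)$. The requests and the maps $P_t$ are deterministic, and there are at most $Ad/\tau$ requests. With probability at least $1-1/T$, there is one vector $\rho$ with $\|\rho\|_2^2\le A^2d\tau^{s-1}$ such that the root satisfies*
$$\|P_t^\top x\|_2^2\le\tau,\qquad\big|\langle x,\hat\theta_t-\theta_\star\rangle-\langle P_t^\top x,\rho\rangle\big|\le A\sqrt\tau$$
*for all $x\in\mathcal A_t$ in every round without a request.*

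### 4.3 Algorithm

When arms are few, it is cheaper to learn $\rho$ than to make it negligible. We learn it by aggregating experts.

Fix $\epsilon>0$ and let $\operatorname{soft}(y)=y-[y]_\epsilon$. Experts $e\in\mathcal E$ have weights $\pi_e$, initially uniform. Given their predictions $y_e\in[0,1]$, forecast a root $f\in[0,1]$ of the first equation below. If a reward $r$ is then observed, apply the second:
$$\sum_e\pi_e\operatorname{soft}(y_e-f)=0,\qquad\pi_e\leftarrow\pi_e\Big(1+\tfrac12\operatorname{soft}(y_e-f)(r-f)\Big).\tag{5}$$
A root exists by continuity, and the update preserves the total weight.

**Lemma 2.** *Suppose the observed rewards have conditional means $\mu_i$, and some fixed expert always predicts within $\epsilon$ of $\mu_i$. Put $\delta_i=(|f_i-\mu_i|-2\epsilon)_+$. Then*
$$\mathbb E\exp\Big(\sum_i\delta_i^2/12\Big)\le\sqrt{|\mathcal E|},\qquad\text{and hence}\qquad\mathbb E\sum_i\delta_i^2\le6\log|\mathcal E|.$$

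Define
$$\Phi=\begin{cases}\min\{d^{1+1/s},\ (Kd^{s+1}T)^{1/(s+2)}\},&s\ge2,\\[2pt]\min\{d^{(s+1)/2}T^{1-s/2},\ (Kd^{s+1}T^{3-s})^{1/4}\},&1<s\le2,\end{cases}\tag{6}$$
and $\bar R=\sqrt{dT}+\Phi$. We may assume $\bar R\le T$. Let $S=\lfloor\log_2(T/\bar R)\rfloor$ and
$$\epsilon_l=2^{-l},\qquad\tau_l=\frac{d\epsilon_l}{A^5\bar R},\qquad N_l=\Big\lfloor\frac{A^4d\tau_l^s}{\epsilon_l^2}\Big\rfloor,\qquad p_l=\min\Big\{1,\frac{\sqrt{KN_l/T}}{\epsilon_l}\Big\}.$$

Level $l$ has its own tree predictor with threshold $\tau_l$. Its experts are the ordered lists of at most $N_l$ triples $(t,a,\pm)$. Each expert keeps a vector $\hat\rho$, initially zero. In round $t$, it adds $\pm\frac{\epsilon_l}{2\kappa\tau_l}P_t^\top x_{t,a}$ to $\hat\rho$ for each listed triple $(t,a,\pm)$. It then predicts $\mu([\langle x,\hat\theta_t-P_t\hat\rho\rangle]_1)$ at $x$.

> **Algorithm 1 (SupTaylor).** In each round, set $\mathcal A\leftarrow\mathcal X_t$. For $l=0,\dots,S-1$:
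> 1. Show $\mathcal A$ to predictor $l$. If it requests an arm, play that arm, update the predictor, and end the round.
> 2. Compute $f(x)$ for all $x\in\mathcal A$ by (5), with $\epsilon=\epsilon_l$.
> 3. With probability $p_l$, play a uniformly random arm of $\mathcal A$, update the weights by (5), and end the round.
> 4. Remove from $\mathcal A$ every $x$ with $f(x)<\max_{\mathcal A}f-6\epsilon_l$.
>
> If the round has not ended, play any arm of $\mathcal A$.

### 4.4 Regret Upper Bound

**Theorem 1.** *Under Assumptions 1–3, SupTaylor satisfies $\mathbb ER_T=\widetilde{\mathcal O}(\sqrt{dT}+\Phi)$. The same holds if $\Phi$ is replaced throughout by the first entry of the minimum in (6). In that case every $N_l$ is zero and the algorithm runs in polynomial time.*

*Proof sketch.* Requests at level $l$ cost $\widetilde{\mathcal O}(\epsilon_ld/\tau_l)=\widetilde{\mathcal O}(\bar R)$. Lemma 1 and the perceptron argument give an $\epsilon_l$-accurate expert. By Lemma 2, random plays and wrong eliminations together cost $\widetilde{\mathcal O}(\sqrt{KN_lT})=\widetilde{\mathcal O}(\bar R)$. Appendix A gives the proof. □

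## 5 A Matching Lower Bound

### 5.1 Hiding a Good Arm

Let $\theta_\star$ point toward an unknown arm $b$ among many nearly orthogonal arms. With a linear link, $b$ is found quickly, because each other arm reveals its small inner product with $b$. We cancel this signal with small bumps in the link. An unknown offset moves each arm onto a bump whose height equals its inner product with $b$.

The offsets must be linear in few additional features, and they must not reveal $b$. The next two lemmas provide these properties.

**Lemma 3.** *Let $p$ be prime, $k\ge4$, and $H=p^k$. There are $D\le(6k^2)^{4k}$ and vectors*
$$v_a\in\{0,1\}^{H^2},\qquad w(a),\zeta_1(a),\zeta_2(a),\zeta_3(a)\in\{0,\dots,p-1\}^D\qquad(a\in[H^4])$$
*such that $\|v_a\|_2^2=H$ and, for $a\ne b$,*
$$\langle v_a,v_b\rangle=p^{\#\{j:\ \langle w(a),\zeta_j(b)\rangle\equiv0\bmod p\}}.$$

**Lemma 4.** *For every integer $J\ge1$, there are distributions $\lambda_0,\dots,\lambda_{p-1}$ on the integers in $[0,(J+1)(p-1)]$ that have the same first $J$ moments, with $\lambda_y$ supported on $y+p\mathbb Z$.*

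For a suitable $k$, one block of offset features has dimension $d^{o(1)}$. We can therefore use almost $d$ independent blocks, and offer each too rarely for its residues to be learned.

### 5.2 Regret Lower Bound

**Theorem 2.** *If $B\ge\sqrt d$, then*
$$\mathfrak R_s\ge W^{-C}\Big(\sqrt{dT}+\max_{d\le n\le T}\min\big\{n,\ d^{(s+1)/2}n^{1-s/2},\ (Kd^{s+1}n^{3-s})^{1/4}\big\}\Big).$$
*This holds even for i.i.d. context sets that are all revealed in advance.*

*Proof sketch.* Ignore powers of $W$. A bump of width $\sigma$ can have height $\sigma^s$, so it can hide an arm with advantage $\sqrt d\,\sigma^s$. Each block remains undecodable for $\sigma^{-2}$ rounds. With $\sigma^s=d^{-1/2}$, a constant advantage stays hidden for $d\sigma^{-2}=d^{1+1/s}$ rounds. Smaller $K$ is handled by several lower-dimensional copies. Appendix C gives the proof. □

**Corollary 1.** *Let $B\ge\sqrt d$.*

1. *If $s\ge2$ and $K\ge d^{1+1/s}$, then $\mathfrak R_s\approx\min\{T,\sqrt{dT}+d^{1+1/s}\}$.*
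2. *If $1<s\le2$, then $\mathfrak R_s\approx\min\{T,\sqrt{dT}+\Phi\}$ for every $K$.*
3. *For every $s>1$ and $K$, let $T_0=d\min\{d^{1/s},K^{1/(s+1)}\}$. Then $\mathfrak R_s\approx T$ for $T\le T_0$, and $\mathfrak R_s=\widetilde{\mathcal O}(\sqrt{T_0T})$ for $T\ge T_0$.*

*Proof.* The minimum in Theorem 2 equals $n$ exactly when $n\le T_0$. Take $n=\min\{T,T_0\}$ for parts 1 and 3, and $n=T$ for part 2. The upper bounds follow from Theorem 1. For part 3, (6) gives $\Phi/T\le(T_0/T)^{1/2}$ when $T\ge T_0$. □

### 5.3 Dependence on the Parameter Norm

The offsets consume parameter norm. For two derivatives, the next result shows exactly how much norm the additive term requires.

**Theorem 3.** *For all $B\ge1$ and all $K$, $\mathfrak R_2=\widetilde{\mathcal O}(B\sqrt{dT})$. If $K\ge d^{3/2}$, then*
$$\mathfrak R_2\approx\min\{T,\ B\sqrt{dT},\ \sqrt{dT}+d^{3/2}\}.$$

In particular, the logistic model with a fixed norm bound needs no additive term.

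**Remark 1.** The lower bounds concern the smoothness class. The hard link is known to the learner but depends on the problem size. For $s>2$, we do not determine the rate for general $B<\sqrt d$, or beyond time $T_0$ when $K<d^{1+1/s}$. The variants that use more than one expert, including that of Theorem 3, need not run in polynomial time. We have not optimized the dependence on $\kappa$.

## A Proof of Theorem 1

**Independence.** Fix the contexts. Give each level separate uniform variables for its requested rewards, its step 3 rewards, and its random choices. This does not change the law of the process, because the reward variable used in a round is chosen before it is observed.

The sets shown to level $l$, taken to be empty in rounds that end earlier, depend only on the variables of lower levels. Conditionally on those variables, Lemma 1 applies, since $\epsilon_l\ge\bar R/T\ge d/\bar R$ gives $\tau_l\le A^{-5}\epsilon_l^2$. Condition also on the requested rewards at level $l$, and suppose the event of Lemma 1 holds. Then $\rho$ and all expert predictions are fixed, and the step 3 variables keep their law.

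**An accurate expert.** Put $\gamma=\epsilon_l/(2\kappa)$. Build a list as follows. Whenever, in a round without a request, an active arm has $|\langle P_t^\top x_{t,a},\rho-\hat\rho\rangle|>\gamma$, append $(t,a,\pm)$ with the sign of this inner product.

Each triple decreases $\|\rho-\hat\rho\|_2^2$ by at least $2\gamma^2/\tau_l-\gamma^2/\tau_l=\gamma^2/\tau_l$. The list therefore has at most $4\kappa^2A^2d\tau_l^s/\epsilon_l^2$ entries, and hence at most $N_l$. Since $A\sqrt{\tau_l}\le\gamma$, this expert predicts every active mean within $2\kappa\gamma=\epsilon_l$.

**Regret of one round.** Let $\delta_{t,l}$ be the largest value of $(|f(x)-\mu(\langle x,\theta_\star\rangle)|-2\epsilon_l)_+$ over the active arms. If $\delta_{t,l}\le\epsilon_l$, the best active arm survives step 4, and every survivor is within $12\epsilon_l$ of it. Otherwise, every survivor is within $10\epsilon_l+2\delta_{t,l}\le12\delta_{t,l}^2/\epsilon_l$ of it. A round that ends at level $l\in\{0,\dots,S\}$ thus has regret at most
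$$24\epsilon_l+\sum_{l'<l}\min\{1,12\delta_{t,l'}^2/\epsilon_{l'}\}.\tag{7}$$

**Summing over rounds.** The first term of (7) contributes:

- at most $24\epsilon_lAd/\tau_l=24A^6\bar R$ from requests at level $l$;
- at most $24\epsilon_lp_lT\le24\sqrt{KN_lT}$ in expectation from step 3 at level $l$;
- at most $24\epsilon_ST\le48\bar R$ from rounds that pass all levels.

Now consider the contribution of level $l$ to the second term. Failure of Lemma 1 costs at most one in expectation. On its event, $N_l=0$ implies $\delta_{t,l}=0$, because $f$ is within $\epsilon_l$ of the only expert. If $p_l=1$, no round passes the level.

In the remaining case, an arm attaining $\delta_{t,l}$ is played in step 3 with conditional probability at least $p_l/K$. There are at most $(2KT+1)^{N_l}$ experts, so Lemma 2 gives
$$\mathbb E\sum_t\frac{\delta_{t,l}^2}{\epsilon_l}\le\frac{CKN_lL}{p_l\epsilon_l}=CL\sqrt{KN_lT}.$$

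It remains to show $KN_lT\le\bar R^2$. We have $N_l\le A^{-1}d^{s+1}\epsilon_l^{s-2}\bar R^{-s}$ and $\bar R/T\le\epsilon_l\le1$. Therefore
$$N_l<d^{s+1}\bar R^{-s}\quad(s\ge2),\qquad N_l<d^{s+1}T^{2-s}\bar R^{-2}\quad(s\le2).$$
If $\bar R$ is at least the first entry in (6), then $N_l=0$. If it is at least the second, then $KN_lT\le\bar R^2$. Summing over the $S\le CL$ levels proves the theorem. □

### A.1 Proof of Lemma 2

For the accurate expert $e$, write $h_i=\operatorname{soft}(y_{e,i}-f_i)$. Then $|h_i|\ge\delta_i$ and $h_i(\mu_i-f_i)\ge h_i^2$. Its weight is multiplied by $1+Y_i$, where $Y_i=h_i(r_i-f_i)/2$.

On $[-1/2,1/2]$ we have $(1+y)^{-1/2}\le1-y/2+2y^2/3$. Hence the conditional mean of $(1+Y_i)^{-1/2}$ is at most
$$1-h_i^2/4+h_i^2/6\le\exp(-\delta_i^2/12).$$
Thus $\pi_e^{-1/2}\exp(\sum_i\delta_i^2/12)$ is a supermartingale starting at $\sqrt{|\mathcal E|}$. The first claim follows from $\pi_e\le1$, and the second from Jensen's inequality. □

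## B Proof of Lemma 1

The assignment rule and the weights $\omega$ do not use rewards. Each node therefore has deterministic features, and disjoint subtrees have independent rewards. We take $A$ large enough that $\tau\kappa^8\le1/8$.

### B.1 Assignment and Stability

**Lemma 5.** *Let $M=d\log(1+TB^2)$. Each node stores at most $6M/\tau$ observations. Let $(x_i,t_i)$ be the observations of a node, and let $P_t$ belong to one of its children. Then $\|P_{t_i}^\top x_i\|_2^2\le\tau$ and, for every $\rho$,*
$$\Big(\sum_i\langle x_i,P_{t_i}\rho\rangle^2\Big)^{1/2}\le CL\|\rho\|_2.\tag{8}$$

*Proof.* The count follows the determinant argument of Anonymous (2027). The second test in (3) keeps $Z=6V_c-X$ positive definite for each parent and child $c$. At every node, $\log\det(B^2V)\le M$.

An observation stored with $\|x\|^2_{V^{-1}}>\tau$ multiplies $\det V$ by $1+\tau$, so a node has at most $2M/\tau$ of these. All observations at the root are of this kind.

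Any other observation stored at $c$ has $\omega=1$ and failed the second test, so it multiplies $\det Z$ by more than $4$. An observation stored at the parent at most halves $\det Z$, and no other update decreases it. Since $Z\preceq6V_c$, there are at most $M+n_{\rm parent}/2$ observations of this second kind. Thus $n_c\le3M/\tau+n_{\rm parent}/2$, which proves the count by induction.

The leverage bound is the first test in (3). For (8), note that $\sum_{i:t_i\le t}x_ix_i^\top\preceq6V_t$, where $V_t$ belongs to the child. The vector $\phi_t=P_t\rho$ minimizes
$$\|\rho_0-\phi/B\|_2^2+\sum_j\big(\rho_j-\omega'_j\langle x'_j,\phi\rangle\big)^2,$$
where the sum runs over the child's observations $x'_j$ before round $t$, with weights $\omega'_j$. Let $\mathcal L_t\in[0,\|\rho\|_2^2]$ be the minimum. The objective increases with $t$, so
$$\|\phi_{t'}-\phi_t\|_{V_t}^2\le\mathcal L_{t'}-\mathcal L_t\quad(t\le t'),\qquad\|\phi_t\|_{V_t}\le\|\rho\|_2.$$

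Extend time to the next power of two, $2^I$. Let $t^{(j)}$ be $t$ rounded up to a multiple of $2^j$. Then
$$\phi_t=\phi_{2^I}+\sum_{j<I}\big(\phi_{t^{(j)}}-\phi_{t^{(j+1)}}\big).$$
For fixed $j$, group the observations by $t'=t_i^{(j)}\ge t_i$. Only odd multiples $t'$ of $2^j$ contribute, and
$$\sum_i\big\langle x_i,\phi_{t_i^{(j)}}-\phi_{t_i^{(j+1)}}\big\rangle^2\le6\sum_{t'}(\mathcal L_{t'+2^j}-\mathcal L_{t'})\le6\|\rho\|_2^2.$$
The term $\phi_{2^I}$ obeys the same bound. The triangle inequality gives (8). □

**Lemma 6.** *At a fixed node, let $V_{(i)}$ be the matrix after $i$ observations. Suppose*
$$e_i=e_{i-1}+\omega_iV_{(i)}^{-1}x_i(f_i-D_iy_i),\qquad y_i=\omega_i\langle x_i,e_{i-1}\rangle,\qquad1\le D_i\le\kappa^4.\tag{9}$$
*Then the iterate at the start of round $t$ is $P_t\rho$, where $\rho_0=e_0/B$ and $\rho_i=f_i+(1-D_i)y_i$. Moreover, $\|\rho\|_2\le C(\|e_0\|_2/B+\|f\|_2)$.*

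*Proof.* The identity $V_{(i)}e_i=V_{(i-1)}e_{i-1}+\omega_i\rho_ix_i$ gives the first claim. Since $\omega_i^2\|x_i\|^2_{V_{(i)}^{-1}}\le\tau$,
$$\|e_i\|^2_{V_{(i)}}-\|e_{i-1}\|^2_{V_{(i-1)}}\le y_i^2+2y_i(f_i-D_iy_i)+\tau(f_i-D_iy_i)^2\le-y_i^2/4+3f_i^2.$$
Summing gives $\|y\|_2^2\le4\|e_0\|_2^2/B^2+12\|f\|_2^2$, and the second claim follows. □

### B.2 Decomposition of the Error

By induction on height, we construct vectors $\xi,\rho$ for each node such that
$$\hat\theta_t-\theta_\star=P_t\xi+P_t\rho\qquad\text{for all }t.\tag{10}$$
They depend only on the rewards in the node's subtree.

For observation $i$, write $u_i=\langle x_i,\theta_\star\rangle$ and $\varepsilon_i=r_i-\mu(u_i)$. At an internal node, (10) for child $k$ gives $z_{k,i}=u_i+a_{k,i}+b_{k,i}$, where
$$a_{k,i}=\langle x_i,P^{(k)}_{t_i}\xi^{(k)}\rangle,\qquad b_{k,i}=\langle x_i,P^{(k)}_{t_i}\rho^{(k)}\rangle.$$
Put $\eta_i=u_i-z_{0,i}$ and $\bar\eta_i=[\eta_i]_\Lambda$. Define
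$$\tilde q_i=F_i(\bar\eta_i+a_{1,i},\dots,\bar\eta_i+a_{m,i}),\qquad\bar q_i=F_i(\bar\eta_i,\dots,\bar\eta_i).$$
At a leaf, set $\tilde q_i=\bar q_i=0$.

Let $\xi$ be the vector given by Lemma 6 for
$$e_0=0,\qquad D_i=\kappa^2,\qquad f_i^\xi=\kappa^2\omega_i(\varepsilon_i-\tilde q_i+\bar q_i)/g_i.$$
Thus $\xi$ is the image of $f^\xi$ under a deterministic linear map of norm at most $C$.

Write the node's own prediction as $u_i+\alpha_i+\beta_i$, where $\alpha_i=\langle x_i,P_{t_i}\xi\rangle$. For a secant slope $g_i'\in[1/\kappa,\kappa]$ of $\hat\mu_i$,
$$r_i-\hat\mu_i(u_i+\alpha_i+\beta_i)=(\varepsilon_i-\tilde q_i+\bar q_i)-g_i\alpha_i-g_i'\beta_i+E_{1,i}+E_{2,i}+E_{3,i},$$
where
$$E_{1,i}=q_i([\eta_i]_{\Lambda/\omega_i})-\bar q_i,\qquad E_{2,i}=\tilde q_i-\hat q_i,\qquad E_{3,i}=g_i\alpha_i-\hat\mu_i(u_i+\alpha_i)+\hat\mu_i(u_i).$$
At a leaf, $E_{1,i}=E_{2,i}=0$.

Subtract the recursion for $P_t\xi$ from (4). The difference $\hat\theta_t-\theta_\star-P_t\xi$ follows (9) with
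$$e_0=-\theta_\star,\qquad D_i=\kappa^2g_i'/g_i\in[1,\kappa^4],\qquad f_i^\rho=\kappa^2\omega_i(E_{1,i}+E_{2,i}+E_{3,i})/g_i.$$
Lemma 6 now gives (10), with
$$\|\rho\|_2\le C(1+\|f^\rho\|_2).\tag{11}$$

### B.3 Bounds on the Two Terms

**Centered term.** Let $\|\cdot\|_*$ be the moment norm of order $\lceil C_1L\rceil$, for a large constant $C_1$. We show by induction that at height $j$,
$$\mathbb E\xi=0,\qquad\|\langle c,\xi\rangle\|_*\le\Xi_j\|c\|_2\quad\text{for every deterministic }c,\tag{12}$$
where $1\le\Xi_j=\widetilde{\mathcal O}(1)$. It suffices to prove this for $f^\xi$.

Condition on the subtree of child $0$, if there is one. This fixes $g_i$, $F_i$ and $\bar\eta_i$. The terms involving $\varepsilon_i$ are independent, centered and bounded, so they contribute at most $C\sqrt L\|c\|_2$. This settles the leaves.

By multilinearity, $\tilde q_i-\bar q_i$ is a combination, with bounded coefficients, of the products $\prod_{k\in I}a_{k,i}$ over nonempty $I\subseteq[m]$. Each product is centered because the subtrees are independent.

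Fix $I$ and $k_0\in I$, and condition on all subtrees except $k_0$. The corresponding part of $\langle c,f^\xi\rangle$ is $\sum_ic_i'a_{k_0,i}$, with fixed coefficients satisfying
$$|c_i'|\le C|c_i|\prod_{k\in I\setminus\{k_0\}}|a_{k,i}|.$$
By (8) and (12) for child $k_0$, its conditional moment norm is at most $CL\Xi_{j-1}\|c'\|_2$. Minkowski's inequality applied to $\sum_ic_i'^2$, independence, and $\|a_{k,i}\|_*\le\Xi_{j-1}$ give
$$\big\|\,\|c'\|_2\big\|_*\le C\Xi_{j-1}^{m-1}\|c\|_2.$$
We may therefore take $\Xi_j=CL\Xi_{j-1}^m$. The height is constant, so (12) follows.

The number of nodes is also constant. Markov's inequality and a union bound give $A_0=\widetilde{\mathcal O}(1)$, independent of $\tau$, such that with probability at least $1-1/T$,
$$|\langle x,P_t\xi\rangle|\le A_0\|x\|_{V_t^{-1}}\qquad\text{for all nodes, all }t,\text{ and all }x\in\mathcal A_t.$$
Work on this event and take $A\ge4A_0$. Then
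$$|a_{k,i}|,\ \omega_i|\alpha_i|\le A_0\sqrt\tau=A_0\Lambda^2\le\Lambda/4,\qquad\omega_i|E_{3,i}|\le\kappa\omega_i|\alpha_i|\le\kappa A_0\Lambda^2.\tag{13}$$

**Remainder at a leaf.** Lemma 5, (11) and (13) give $\|\rho\|_2=\widetilde{\mathcal O}(\sqrt d)$.

**Remainder at an internal node.** We omit the index $i$ and distinguish two cases.

*Case $|\eta|\le\Lambda/2$.* Both $u$ and $u+\alpha$ lie where $\hat\mu$ is affine, so $E_3=0$. Since $|\eta|\le2\max\{|a_0|,|b_0|\}$, (2) gives
$$|E_1|\le\kappa|\eta|^s\le\kappa(2A_0\sqrt\tau)^s+2\kappa\Lambda^{s-1}|b_0|.$$
Also $|\eta+a_k|\le\Lambda$ and $z_k-z_0=\eta+a_k+b_k$. The $k$th arguments of $F$ in $\tilde q$ and $\hat q$ therefore differ by at most $|b_k|$. The gradient of $F$ has norm at most $C\Lambda$ on $[-\Lambda,\Lambda]^m$, so $|E_2|\le C\Lambda\sum_k|b_k|$.

*Case $|\eta|>\Lambda/2$.* Now $|b_0|\ge|\eta|/2\ge\Lambda/4$. Each of $|\bar q|$, $|\tilde q|$, $|\hat q|$ and $\omega|E_3|$ is $\widetilde{\mathcal O}(\Lambda^2)$, and hence $\widetilde{\mathcal O}(\Lambda|b_0|)$. By (2),
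$$\omega\,|q([\eta]_{\Lambda/\omega})|\le\kappa\omega(\Lambda/\omega)^\nu|\eta|\le2\kappa\Lambda^\nu|b_0|.$$

In both cases, $|f_i^\rho|\le\widetilde{\mathcal O}\big(\tau^{s/2}+\Lambda^\nu\sum_{k=0}^m|b_{k,i}|\big)$. Lemma 5 and (11) yield
$$\|\rho\|_2\le\widetilde{\mathcal O}\Big(1+\sqrt{d\tau^{s-1}}+\tau^{\nu/4}\max_k\|\rho^{(k)}\|_2\Big).$$

**Conclusion.** Iterate this inequality $2m$ times. Since $m\nu\ge s-1$, the root has $\|\rho\|_2\le A_1(1+\sqrt{d\tau^{s-1}})$ for some $A_1=\widetilde{\mathcal O}(1)$.

Split $\rho$ into two parallel vectors of norms at most $A_1$ and $A_1\sqrt{d\tau^{s-1}}$. In a round without a request, $\|P_t^\top x\|_2\le\sqrt\tau$ for $x\in\mathcal A_t$. Hence $\xi$ and the first vector together contribute at most $(A_0+A_1)\sqrt\tau$. For $A$ large enough, the second vector satisfies Lemma 1. □

## C Proof of Theorem 2

The link $1/2+u/4$ gives regret $\Omega(\sqrt{dT})$ in two standard ways. First, offer $\pm e_i$ for a uniformly random $i$, and take coordinates $\theta_{\star,i}=\pm\sqrt{d/T}$. This gives $d$ two-armed problems with $\|\theta_\star\|_2\le\sqrt d$. Second, when $K\ge d$, use the $d$-armed bound of Auer et al. (2002), which has $\|\theta_\star\|_2\le1$.

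The next lemma covers the range beyond these bounds. Put $\Gamma=W^{2s+5}$.

**Lemma 7.** *Let $d\le n\le T$, $0<\tau\le d/n$, $h\le\sqrt d$, and $\epsilon=h\tau^{s/2}$. Suppose*
$$\Gamma\sqrt{d/n}\le\epsilon\le1,\qquad nh^2\epsilon^2\le Kd,\qquad\max\{n\tau^2,d\tau^s\}\le B^2.$$
*Then $\mathfrak R_s\ge n\epsilon/\Gamma^2$, even for i.i.d. context sets revealed in advance.*

*Proof of Theorem 2.* Take $\tau=d/n$ and $h=\min\{\tau^{-s/2},\sqrt d,(K\tau^{1-s})^{1/4}\}$. Then $n\epsilon$ is the minimum in the theorem. Every hypothesis of Lemma 7 holds, except possibly $\epsilon\ge\Gamma\sqrt{d/n}$. If that one fails, then $n\epsilon\le\Gamma\sqrt{dT}$ and the first linear bound suffices. □

### C.1 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Identify $[H^4]$ with $\mathbb F_H^4\cong\mathbb F_p^{4k}$. Let $v_a$ be the indicator vector of the graph of
$$f_a(y)=a_0y+a_1y^p+a_2y^{p^2}+a_3y^{p^3},\qquad y\in\mathbb F_H.$$
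These maps are $\mathbb F_p$-linear, and $\langle v_a,v_b\rangle=|\ker f_{a-b}|$. For $a\ne b$, the polynomial $f_{a-b}$ has at most $p^3$ roots, so its kernel has dimension at most three.

Fix $j\in\{1,2,3\}$. We have $\dim\ker f_c\ge j$ exactly when all minors of order $k-j+1$ of the matrix of $f_c$ vanish. These minors are polynomials of degree at most $k$ in $c\in\mathbb F_p^{4k}$.

Take $4k+1$ independent uniformly random linear combinations of the minors. At a point where some minor is nonzero, they all vanish with probability $p^{-4k-1}$. By a union bound, some choice has the same common zeros in $\mathbb F_p^{4k}$ as the minors.

Substitute these combinations into the norm form of $\mathbb F_{p^{4k+1}}$ over $\mathbb F_p$. This form has degree $4k+1$ in $4k+1$ variables and vanishes only at zero. We obtain a polynomial $Q_j$ of degree at most $k(4k+1)$ such that $Q_j(c)=0$ exactly when $\dim\ker f_c\ge j$.

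Let $w(a)$ list the values modulo $p$ of all monomials in $a$ of degree at most $k(4k+1)$. There are at most $(6k^2)^{4k}$ of them. Let $\zeta_j(b)$ be the coefficient vector of $a\mapsto Q_j(a-b)$. □

*Proof of Lemma 4.* Let $Y$ be a sum of $J+1$ independent uniform variables on $\{0,\dots,p-1\}$. Its generating function vanishes to order $J+1$ at every $p$th root of unity $z\ne1$. Hence $\mathbb E[Y^jz^Y]=0$ for $0\le j\le J$. Fourier inversion gives
$$\mathbb E\big[Y^j\,\mathbb 1\{Y\equiv y\bmod p\}\big]=\mathbb E[Y^j]/p.$$
Take $\lambda_y$ to be the law of $Y$ given $Y\equiv y\bmod p$. □

### C.2 Proof of Lemma 7

**Parameters.** The hypotheses give $h\ge\epsilon/\sqrt\tau\ge\Gamma$. Put $h'=h/W$ and $k=\lceil\sqrt{\log h'/\log\log h'}\rceil\ge4$. By Bertrand's postulate, choose a prime $p\in[h'^{1/k}/2,\,h'^{1/k}]$. Take $H=p^k$ and $D$ from Lemma 3, and set
$$J=\lceil6\log_2H\rceil,\qquad R=(J+1)Dp^2.$$
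Both $\log p$ and $k\log k$ are $O(\sqrt{\log d\log\log d})$. For $C_0$ large, we therefore have $2^k,4D,R^3\le W$ and $h/W^2\le H\le h/W$. Define
$$\sigma=\frac{\sqrt\tau}{W^2},\qquad\alpha=\sigma R^3,\qquad c=\frac{\sigma^s}{W^2},\qquad\Delta=\frac{cH}4,$$
$$N=\lfloor d/h^2\rfloor,\qquad\ell=\lfloor n\tau H^2/d\rfloor,\qquad K_0=\min\{K,H^4\}.$$
Using $n\tau h^2/d\ge n\epsilon^2/d\ge\Gamma^2$, we obtain
$$\alpha\le\sqrt\tau/W,\qquad\sqrt\tau\le\epsilon/\Gamma\le\Delta\le\epsilon/W^5,\qquad W\le\ell\le H^2,\qquad K_0\ge W.\tag{14}$$

**The link.** For an integer $0\le G<R^3$, let $\psi(G)=p^j$, where $j$ is the number of its three base-$R$ digits that are divisible by $p$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. Set
$$\mu(u)=\frac12+\frac u4-\frac c4\sum_{G=0}^{R^3-1}\psi(G)\,\chi(u/\sigma-G).$$
The bumps have disjoint supports, and $c\psi(G)\le\sigma^s/W$. For $j\le m+1$, the $j$th derivative of the last term is thus at most $C\sigma^{s-j}/W$. In particular, its $m$th derivative has increments at most
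$$C\sigma^{s-m}\min\{1,|u-v|/\sigma\}/W\le|u-v|^{s-m}.$$
Hence Assumption 3 holds, with $\dot\mu\ge1/8$.

**One copy of the problem.** Use $K_0$ of the labels from Lemma 3, and draw $b$ uniformly among them. A copy has $H^2$ shared coordinates and $\ell$ blocks of $3D$ coordinates. For each block $i$, draw $\vartheta_i=(\vartheta_{i,1},\vartheta_{i,2},\vartheta_{i,3})$ with independent coordinates from Lemma 4, so that $\vartheta_{i,j}\equiv\zeta_j(b)\bmod p$.

Put $\phi(a)=(w(a),Rw(a),R^2w(a))$ and $Z=\sqrt{6D}\,pR^2$. The parameter equals $c\sqrt{2H}\,v_b$ on the shared coordinates and $\sigma Z\vartheta_i$ on block $i$.

Context set $i$ offers each label $a$ with feature $v_a/\sqrt{2H}$ on the shared coordinates, $\phi(a)/Z$ on block $i$, and zero elsewhere. Arms are repeated if $K>K_0$. All features have norm at most one. The linear predictor of label $a$ is
$$\sigma G_i(a)+c\langle v_a,v_b\rangle\in[0,5\Delta],\qquad G_i(a)=\langle\phi(a),\vartheta_i\rangle.$$

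Each $\langle w(a),\vartheta_{i,j}\rangle$ lies in $[0,R)$, so these three numbers are the digits of $G_i(a)$. For $a\ne b$, Lemma 3 gives $\psi(G_i(a))=\langle v_a,v_b\rangle$. Since $c\psi(G_i(a))\le\sigma/4$, the bump cancels the second term exactly, and the mean reward is
$$\tfrac12+\tfrac14\sigma G_i(a).\tag{15}$$
For $a=b$, the mean exceeds (15) by an amount in $[\Delta/2,\Delta]$, because $p^3\le H/2$. As $\alpha\le\Delta$, playing any label other than $b$ costs at least $\Delta/4$.

**The full instance.** A copy uses at most $4DH^2\le h^2$ coordinates. Place $N$ independent copies on disjoint coordinates. Then
$$\|\theta_\star\|_2^2\le N(32\Delta^2+18\ell\alpha^2)\le32d\tau^s/W^{10}+18n\tau^2/W^4\le B^2.$$

In each round, independently offer each of the $N\ell$ context sets with probability $1/(\tau T)$, and offer only the zero vector otherwise. These probabilities sum to at most $n/T\le1$. By Chernoff bounds, with probability at least $1-2de^{-W/8}\ge1/2$, both of the following hold:

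- every context set appears at most $W/\tau$ times;
- every copy appears at least $\ell/(2\tau)$ times.

Fix such a sequence and one copy, which appears $n_1\le W\ell/\tau$ times. The other copies are independent of it, so we treat them as part of the learner's randomness.

**The offsets do not reveal $b$.** Let $\mathbb P_b$ be the law of the transcript given $b$. Let $\mathbb Q_b$ be its law when (15) is used for every label, including $b$. We claim that
$$\operatorname{TV}(\mathbb Q_b,\mathbb Q_{b'})\le\ell\,2^{-J}\le1/K_0.\tag{16}$$

Change the law of one $\vartheta_i$ at a time. Condition on the learner's randomness and on the parameters and uniform variables of all other blocks. The transcript is then determined by the $n_0\le W/\tau$ rewards from context set $i$. Encode them as $y\in\{\pm1\}^{n_0}$. The $t$th label $a_t$ played in this set is a function of $y_1,\dots,y_{t-1}$.

Given $\vartheta_i$, the density of $y$ with respect to the uniform law is
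$$\prod_{t=1}^{n_0}\big(1+y_t\sigma G_i(a_t)/2\big)=\sum_{j\ge0}Y_j^{(n_0)},$$
where $Y_j^{(t)}$ is the $j$th elementary symmetric polynomial in the first $t$ terms $y_{t'}\sigma G_i(a_{t'})/2$. For fixed $y$, it is a polynomial of degree $j$ in $\vartheta_i$. By Lemma 4, its average over $\vartheta_i$ does not depend on $b$ when $j\le J$.

For the other terms, fix $\vartheta_i$ and use
$$Y_j^{(t)}=Y_j^{(t-1)}+y_t\,\frac{\sigma G_i(a_t)}2\,Y_{j-1}^{(t-1)}.$$
The two summands are orthogonal under the uniform law. Induction gives
$$\mathbb E_y\big(Y_j^{(n_0)}\big)^2\le\binom{n_0}{j}(\alpha/2)^{2j}\le4^{-j},$$
since $n_0\alpha^2\le1$. Changing one block therefore costs at most $\sum_{j>J}2^{-j}=2^{-J}$ in total variation. This proves (16).

**The good arm is rarely played.** Let $T_b$ count the plays of label $b$ in this copy. Comparing every $\mathbb Q_b$ with one fixed $\mathbb Q_{b'}$ and using (16) gives
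$$\frac1{K_0}\sum_b\mathbb E_{\mathbb Q_b}T_b\le\frac{2n_1}{K_0}.$$
All means lie in $[1/2,3/4]$. Convexity and the chain rule for relative entropy give $\operatorname{KL}(\mathbb Q_b\|\mathbb P_b)\le6\Delta^2\,\mathbb E_{\mathbb Q_b}T_b$. Moreover,
$$n_1\Delta^2\le\frac{n\tau^sH^4}{dW^7}\le\frac{K_0}{W^7},$$
because $n\tau^s/d\le1$ and $n\tau^sh^4/d\le K$. By the inequalities of Pinsker and Jensen,
$$\frac1{K_0}\sum_b\mathbb E_{\mathbb P_b}T_b\le n_1\Big(\frac2{K_0}+\sqrt{\frac{6n_1\Delta^2}{K_0}}\Big)\le\frac{n_1}2.$$

Each copy thus contributes expected regret at least $n_1\Delta/8$. Summing over the copies and averaging over the contexts gives
$$\mathfrak R_s\ge\frac{N\ell\Delta}{32\tau}\ge\frac{n\epsilon}{128W^4\Gamma}\ge\frac{n\epsilon}{\Gamma^2}.\qquad\square$$

## D Proof of Theorem 3

**Lower bound.** Apply Lemma 7 with $s=2$, $n=T$, $h=\sqrt d$, and $\tau=\min\{d^{-1/2},B/\sqrt T,d/T\}$. Then
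$$T\epsilon=\min\{T,\ B\sqrt{dT},\ d^{3/2}\}.$$
We have $\epsilon\le1$, $T\epsilon^2\le d^{3/2}\le K$, and $d\tau^2\le T\tau^2\le B^2$. If $\epsilon<\Gamma\sqrt{d/T}$, the $d$-armed bound suffices instead. That bound also supplies the term $\sqrt{dT}$.

**Upper bound.** By Theorem 1, it remains to attain $\widetilde{\mathcal O}(B\sqrt{dT})$. Replace the tree predictor by a single design $V=I+\sum_ix_ix_i^\top$ that requests $x$ when $\|x\|^2_{V^{-1}}>\tau$. For deterministic input sets and $\tau\le1$, it requests a deterministic sequence of $\widetilde{\mathcal O}(d/\tau)$ features. Write $u_i=\langle x_i,\theta_\star\rangle$.

*Initial predictions.* For each $j=0,\dots,\lceil\log_2T\rceil$, run (5) on this sequence with $\epsilon=2^{-j}$. An expert is a list of at most $\kappa^2B^2/\epsilon^2$ pairs $(i,\pm)$. It keeps a vector $\theta$, initially zero. Before observation $i$, it adds $\pm(\epsilon/\kappa)x_i$ for each listed pair $(i,\pm)$, and predicts $\mu([\langle x_i,\theta\rangle]_1)$.

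The perceptron argument of Appendix A, applied to $\|\theta-\theta_\star\|_2^2$, gives an $\epsilon$-accurate expert. Let $I_{i,j}$ be the interval of radius $3\cdot2^{-j}$ around the forecast for observation $i$. By Lemma 2 and Markov's inequality, with probability at least $1-1/(2T)$,
$$\#\{i:\mu(u_i)\notin I_{i,j}\}\le CB^2L\,16^j\qquad\text{for all }j.$$

Following Lepski (1990), choose $z_i\in[-1,1]$ so that $\mu(z_i)$ lies in $I_{i,0}\cap\dots\cap I_{i,j}$ for the largest possible $j$. If $I_{i,j}$ is the first interval that misses $\mu(u_i)$, then $j\ge1$ and $|z_i-u_i|\le12\kappa2^{-j}$. If no interval misses, then $|z_i-u_i|\le6\kappa/T$. Therefore
$$\sum_i(z_i-u_i)^4\le CB^2L^2.\tag{17}$$

*One-step estimate.* Set
$$\hat\theta=V^{-1}\sum_ix_i\Big(z_i+\frac{r_i-\mu(z_i)}{\dot\mu(z_i)}\Big).$$
The response in parentheses equals $u_i+(r_i-\mu(u_i))/\dot\mu(z_i)$, up to an error of at most $\kappa^2(z_i-u_i)^2$. Since $z_i$ uses only earlier rewards, the noise terms are bounded martingale differences.

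The coefficients $x^\top V^{-1}x_i$ are deterministic, and their squares sum to at most $\|x\|^2_{V^{-1}}$. Apply Azuma's inequality to the noise, and Cauchy–Schwarz with (17) to the errors. Regularization adds at most $B\|x\|_{V^{-1}}$. Thus, with probability at least $1-1/T$, in all rounds and for all shown arms,
$$|\langle x,\hat\theta-\theta_\star\rangle|\le C_2BL\,\|x\|_{V^{-1}}$$
for a constant $C_2$.

Run Algorithm 1 with this predictor, $\bar R=B\sqrt{dT}$, $\tau_l=(\epsilon_l/(\kappa C_2BL))^2$, and $N_l=p_l=0$. The only expert at level $l$ is then $\epsilon_l$-accurate. By (7),
$$\mathbb ER_T\le\widetilde{\mathcal O}\Big(\bar R+\sum_{l<S}\frac{B^2d}{\epsilon_l}\Big)=\widetilde{\mathcal O}(B\sqrt{dT}).\qquad\square$$
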